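# Bounding the Permanent of a Random Lift: A Monotonicity Theorem and a One-to-One Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vontobel conjectured that no degree-$M$ lift of a non-negative matrix $\theta$ has permanent larger than $\operatorname{perm}(\theta)^M$. This is known for $M=2$, and on average over uniformly random lifts. We prove a comparison theorem for random lifts of every degree. Suppose that the permutation blocks are independent and *attractive*: the probability that a block maps a set $S$ onto a set $T$ of the same size depends only on $|S|$ and $|S\setminus T|$, and does not increase with the latter. Then no coefficient of the expected permanent decreases when the blocks move stochastically toward the identity within this class. In particular, as the trivial lift is scrambled by random transpositions in continuous time, the expected permanent falls monotonically from $\operatorname{perm}(\theta)^M$ to the $M$th power of the degree-$M$ Bethe permanent.

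The proof is elementary. It also gives an explicit one-to-one map of the kind sought by Smarandache and Haenggi, provided that the map may change the lift. For binary graphical models, we show that monotonicity for all submodels and all $M$ is equivalent to a condition on two copies, which every log-supermodular model satisfies. For packing constraints, the coefficientwise degree-$M$ Bethe bound for all submatrices characterizes balanced matrices. For real stable local polynomials, the degree-2 Bethe bound can fail. We do not settle Vontobel's conjecture for individual lifts.

**Index Terms.** Bethe permanents, matrix lifts, graph covers, correlation inequalities, Kempe chains, balanced matrices.

## I. Introduction

### A. Permanents of lifts and Bethe permanents

The Bethe permanent is an efficiently computable approximation to the permanent of a non-negative matrix $\theta$. Vontobel [1] described it through lifts. A degree-$M$ lift $\theta^{\uparrow\mathbf P}$ replaces each entry $\theta_{ij}$ by $\theta_{ij}P_{ij}$, where $P_{ij}$ is an $M\times M$ permutation matrix. The $M$th root of the average permanent of these lifts is the degree-$M$ Bethe permanent, and its limit superior is the Bethe permanent. Vontobel conjectured that every lift satisfies

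$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\le \operatorname{perm}(\theta)^M. \tag{1}$$

One motivation was to explain combinatorially why the Bethe permanent is a lower bound.

Smarandache and Haenggi [2] proposed to prove (1) by mapping the terms on the left one-to-one into the terms on the right. Huang, Kashyap and Vontobel [3] point out that this argument is incomplete. They prove (1), coefficient by coefficient, for the uniform average over $\mathbf P$. Their proof uses Schrijver's permanent inequality [4]. They ask for a more basic proof and raise the possibility of extensions to other factor graphs.

We show that their inequality compares the two extremes of a partially ordered family of random lifts, and that the expected permanent is monotone on the whole family. Our results are the following.

1. For independent attractive blocks, every coefficient of the expected permanent is monotone in the law of each block (Theorem 13). The family includes partially randomized lifts, Ewens lifts with parameters at least 1, and continuous-time random transposition walks. The bound (1) holds on average for all of them, even if the blocks of one row are arbitrary.

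2. An explicit polynomial-time injection sends each pair (lift, term of its permanent) to a pair (lift, term of $\operatorname{perm}(\theta)^M$) with the same monomial (Theorem 6). The two lifts may differ. This gives the basic proof requested in [3], and an exact probabilistic formula for the gap.

3. For a binary graphical model, the monotonicity in item 1 holds for all submodels and all $M$ if and only if it holds for all submodels with $M=2$ (Theorem 17). It holds for every log-supermodular model.

4. A $0$-$1$ matrix is balanced if and only if the packing polynomials of all its submatrices satisfy the coefficientwise degree-$M$ Bethe bound for every $M$ (Theorem 19).

Example 20 shows that these results do not follow from real stability, the usual tool for Bethe lower bounds. Inequality (1) for an arbitrary individual lift is not proved here.

### B. Related work

Gurvits [5] deduced from [4] that the Bethe permanent is a lower bound. Csikvári [6] and Lelarge [7] gave proofs through towers of 2-lifts, using the case $M=2$ of (1). Ng and Vontobel [8] found an exact formula for the degree-2 Bethe permanent. Anari and Oveis Gharan [9] and Straszak and Vishnoi [10] extended the limiting Bethe bound to real stable polynomials.

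Ruozzi [11] proved the analogue of (1) for every cover of a binary log-supermodular model. His inequality compares values, not coefficients. The coefficientwise statement for independent sets in bipartite graphs is a conjecture of Watanabe, listed as open in [12]. We prove it on average over attractive covers.

Our tools have classical origins. Switching along alternating paths goes back to Kempe and underlies the matching identities of Heilmann and Lieb [13]. Csikvári and Lin [14] use Kempe switches, one edge at a time, to bound the number of vertex colorings of a bipartite graph. Lemma 10 adapts the cluster expansion behind Wolff's algorithm [15]. Cohen-Alloro and Peled [16] use such clusters to prove monotonicity of two-point densities in spin systems.

### C. Paper outline

Section I-D fixes notation. Sections II-A to II-C describe permanent-products as colorings and introduce the switch. Section II-D constructs the one-to-one map. Sections II-E and II-F prove the monotonicity theorem, and Section II-G gives its consequences. Section III treats other graphical models, and Section IV concludes.

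### D. Notations and definitions

We write $[M]=\{1,\dots,M\}$ and call its elements *colors*. The matrix $\theta$ is $m\times m$. Its positions $e=(i,j)$ are *cells*, and its rows and columns are *lines*. We treat its entries as indeterminates and write $f\preceq g$ if $g-f$ has non-negative coefficients. This implies $f\le g$ at every non-negative $\theta$.

We identify a permutation $P$ of $[M]$ with the matrix having ones in positions $(a,P(a))$. The image of a set $S$ is $PS$.

**Definition 1.** For a family $\mathbf P=(P_e)$ of permutations of $[M]$, the *lift* $\theta^{\uparrow\mathbf P}$ is the block matrix $(\theta_eP_e)$. With $\mathbf P$ uniformly random,

$$\operatorname{perm}_{\mathrm B,M}(\theta)=\big(\mathbb E\operatorname{perm}(\theta^{\uparrow\mathbf P})\big)^{1/M},\qquad \operatorname{perm}_{\mathrm B}(\theta)=\limsup_{M\to\infty}\operatorname{perm}_{\mathrm B,M}(\theta).$$

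A *permanent-product* of a lift is a term of its permanent that is not identically zero.

**Definition 2.** A *kernel* is a non-negative function $K(S,T)$ on pairs of subsets of $[M]$ of equal size.

- It is *stochastic* if $\sum_TK(S,T)=1$ for all $S$, and *substochastic* if these sums are at most 1.
- It is *attractive* if $K(S,T)=\kappa(|S|,|S\setminus T|)$ with $\kappa(r,d)$ non-increasing in $d$.
- We write $K\trianglelefteq K'$ if, for all $r$ and $j$,
$$\sum_{\substack{|S|=|T|=r\\ |S\setminus T|\le j}}K(S,T)\ \le \sum_{\substack{|S|=|T|=r\\ |S\setminus T|\le j}}K'(S,T).$$

A random permutation $P$ has the stochastic kernel $\Pr(PS=T)$. We call $P$ attractive if this kernel is attractive.

For random permutations, $K\trianglelefteq K'$ says that the second one displaces a uniformly random $r$-set stochastically less, for every $r$. The identity has kernel $\mathsf I(S,T)=1[S=T]$. A uniform permutation has kernel $\mathsf U(S,T)=\binom M{|S|}^{-1}$. Both are attractive.

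## II. The Permanent of a Random Lift

### A. A first example

**Example 3.** Let $m=2$, $x=\theta_{11}\theta_{22}$ and $y=\theta_{12}\theta_{21}$. If $P_{22}=P$ and the other blocks are identities, then

$$\operatorname{perm}(\theta^{\uparrow\mathbf P})=\sum_{S:\,PS=S}x^{|S|}y^{M-|S|}.$$

This equals $(x+y)^M$ when $P$ is the identity. Its uniform average is $\sum_kx^ky^{M-k}$.

Replacing a block by the identity does not always increase the permanent. For $M=2$, let both $P_{11}$ and $P_{22}$ be the transposition. The permanent is then $(x+y)^2$, and it drops to $x^2+y^2$ when $P_{22}$ becomes the identity. A monotonicity theorem therefore needs a hypothesis on the other blocks. □

### B. Permanent-products as colorings

As in [2], an *exponent matrix* is a non-negative integer matrix $R=(r_e)$ whose line sums all equal $M$. We write $\theta^R=\prod_e\theta_e^{r_e}$.

Give each cell $e=(i,j)$ a *row port*, belonging to row $i$, and a *column port*, belonging to column $j$. A *coloring* assigns a set $S_e\subseteq[M]$ to each row port and a set $T_e\subseteq[M]$ to each column port, so that the sets belonging to each line partition $[M]$. Empty parts are allowed. Let $\Omega(R)$ be the set of colorings with $|S_e|=|T_e|=r_e$ for all $e$. The lines are colored independently, so

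$$|\Omega(R)|=\frac{(M!)^{2m}}{\prod_e(r_e!)^2}. \tag{2}$$

For a family of kernels $\mathbf K=(K_e)$, define

$$Z(\mathbf K)=\sum_R\theta^R\sum_{\omega\in\Omega(R)}\prod_eK_e(S_e,T_e).$$

**Lemma 4.** For non-negative $M\times M$ matrices $B_e$, the block matrix $(\theta_eB_e)$ has permanent $Z(\mathbf K)$, where $K_e(S,T)=\operatorname{perm}(B_e[S,T])$. For independent random permutations $P_e$ with kernels $K_e$, we have $\mathbb E\operatorname{perm}(\theta^{\uparrow\mathbf P})=Z(\mathbf K)$.

*Proof.* Let $\tau$ be a permutation of $[m]\times[M]$. Let $S_{ij}$ be the set of $a$ with $\tau(i,a)\in\{j\}\times[M]$, and let $T_{ij}$ be the set of second coordinates of these images. Specifying $\tau$ is the same as specifying this coloring together with a bijection $S_e\to T_e$ for each cell. Summing over the bijections proves the first claim. The second follows because $\operatorname{perm}(P[S,T])=1[PS=T]$. ∎

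Thus the permanent-products of $\theta^{\uparrow\mathbf P}$ are the colorings with $P_eS_e=T_e$ for all $e$. The terms of $\operatorname{perm}(\theta)^M$ are the colorings with $S_e=T_e$ for all $e$, in which each color traces a permutation of $[m]$. With the same kernel in every cell,

$$Z(\mathsf I)=\operatorname{perm}(\theta)^M,\qquad Z(\mathsf U)=\operatorname{perm}_{\mathrm B,M}(\theta)^M=\sum_R\frac{|\Omega(R)|}{\prod_e\binom M{r_e}}\,\theta^R. \tag{3}$$

### C. Switching two colors

Fix colors $a\ne b$. A port is *active* if its set contains exactly one of them, and that color is its *shade*. Each line has either no active port or two active ports of different shades.

A coloring *agrees on* a set $F$ of cells if $S_g\cap\{a,b\}=T_g\cap\{a,b\}$ for all $g\in F$. For such a coloring, form a graph on the active ports. Join two of them by a *line link* if they belong to the same line, and by a *cell link* if they are the two ports of a cell in $F$.

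Let $p$ be an active column port of a cell outside $F$. The *switch at $p$* exchanges $a$ and $b$ on the component of $p$.

**Lemma 5.** The switch at $p$ is an involution on the colorings in $\Omega(R)$ that agree on $F$ and in which $p$ is active. If $p$ has shade $b$, the switch changes exactly one other port of a cell outside $F$. Before the switch, that port is a column port of shade $a$ or a row port of shade $b$.

*Proof.* Linked ports are switched together. Hence the partitions, the set sizes and the agreement on $F$ are preserved. The graph is unchanged, so the switch is an involution.

Every active port has exactly one line link. It has a cell link exactly when its cell is in $F$. The component of $p$ is therefore a path that starts at $p$, alternates between the two kinds of link, and ends with a line link. Only its two ends belong to cells outside $F$. Its ports follow the periodic pattern

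$$(\text{column},b)\xrightarrow{\text{line}}(\text{column},a)\xrightarrow{\text{cell}}(\text{row},a)\xrightarrow{\text{line}}(\text{row},b)\xrightarrow{\text{cell}}(\text{column},b).$$

This identifies the far end. ∎

We will use the following consequence:

> $(*)$ If $e\notin F$, $a\in S_e\setminus T_e$ and $b\in T_e\setminus S_e$, then the switch at the column port of $e$ replaces $b$ by $a$ in $T_e$ and leaves $S_e$ unchanged.

Indeed, the row port of $e$ has shade $a$, so it is not on the path.

### D. Mapping permanent-products of lifts into products of permanent-products

Order the cells as $e_1,\dots,e_{m^2}$. Let $\Omega_k(R)$ consist of the colorings in $\Omega(R)$ with $S_g=T_g$ for $g\in\{e_1,\dots,e_k\}$. The *gluing algorithm* starts with any coloring in $\Omega(R)$ and performs the following step for $k=1,\dots,m^2$.

- Put $e=e_k$ and $F=\{e_1,\dots,e_{k-1}\}$. Record the current set $L_e:=T_e$.
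- List $S_e\setminus L_e$ as $a_1<\dots<a_d$ and $L_e\setminus S_e$ as $b_1<\dots<b_d$.
- For $s=1,\dots,d$, switch the colors $a_s,b_s$ at the column port of $e$.

**Theorem 6.** For every exponent matrix $R$, there is a one-to-one map, computable in time polynomial in $m$ and $M$,

$$(\mathbf P,\tau)\longmapsto\big(\mathbf Q,(\sigma_1,\dots,\sigma_M)\big).$$

Here $\mathbf P$ and $\mathbf Q$ are families of permutations of $[M]$ indexed by the cells, $\tau$ is a permanent-product of $\theta^{\uparrow\mathbf P}$ with monomial $\theta^R$, and $\sigma_1,\dots,\sigma_M$ are $m\times m$ permutation matrices with sum $R$.

*Proof.* By $(*)$, step $k$ leaves $S_e$ unchanged and turns $T_e$ into $S_e$. It preserves $S_g=T_g$ for $g\in F$, so it maps $\Omega_{k-1}(R)$ into $\Omega_k(R)$.

The output of this step and the record $L_e$ determine the pairs $(a_s,b_s)$. Repeating the switches in reverse order recovers the input. Hence the final coloring, which is a tuple $(\sigma_1,\dots,\sigma_M)$, and the records together determine the initial coloring.

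Now start with the coloring $(S_e,T_e)$ of $\tau$. For sets $S,T$ of equal size, let $\pi_{S,T}$ be the permutation that maps $S$ onto $T$ and is increasing on $S$ and on its complement. With $r=r_e$, put

$$\rho_e=\pi_{T_e,[r]}\circ P_e\circ\pi_{[r],S_e},\qquad Q_e=\pi_{[r],L_e}\circ\rho_e .$$

The permutation $\rho_e$ preserves $[r]$. Therefore $Q_e$ determines $L_e=Q_e[r]$, and then $\rho_e$. The output thus determines the initial coloring, which together with the $\rho_e$ determines $\mathbf P$ and $\tau$.

There are at most $mM$ switches, and each changes at most $4m$ ports. ∎

**Example 7.** Let $m=M=2$ and let all $r_e=1$. Order the cells as $11,12,21,22$, and take

$$(S_e)=\begin{bmatrix}1&2\\1&2\end{bmatrix},\qquad (T_e)=\begin{bmatrix}1&2\\2&1\end{bmatrix}.$$

The first two steps change nothing. The third switches the path $T_{21},T_{11},S_{11},S_{12},T_{12},T_{22}$, after which both arrays equal $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. The last record is $L_{22}=\{2\}$, although initially $T_{22}=\{1\}$. A switch can thus alter a cell that has not yet been processed. This is why the method compares averages over lifts. □

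Summing Theorem 6 over $R$ gives $\operatorname{perm}_{\mathrm B,M}(\theta)^M\preceq\operatorname{perm}(\theta)^M$, the inequality of [3]. The algorithm also identifies the gap.

**Corollary 8.** Let $\theta$ be non-negative with $\operatorname{perm}(\theta)>0$. Draw $\sigma_1,\dots,\sigma_M$ independently, with probabilities proportional to their permanent-products, and let $R$ be their sum. Draw independent uniform $r_e$-subsets $L_e\subseteq[M]$, and run the gluing algorithm backwards with these records. Then

$$\left(\frac{\operatorname{perm}_{\mathrm B,M}(\theta)}{\operatorname{perm}(\theta)}\right)^M=\Pr(\text{no switched path reaches the row port of the cell being processed}).$$

*Proof.* By $(*)$, the event holds for every output of the gluing algorithm. Conversely, if it holds, the backward run ends in a coloring whose forward run returns the given tuple and records. So exactly $|\Omega(R)|$ pairs (tuple, records) with exponent matrix $R$ satisfy the event. Each has probability $\theta^R\operatorname{perm}(\theta)^{-M}\prod_e\binom M{r_e}^{-1}$. Now apply (3). ∎

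For $M=2$, each cycle in the symmetric difference of the two matchings contributes a factor $1/2$. This recovers the formula of [8].

### E. Attractive lifts

**Lemma 9.** Every substochastic kernel satisfies $K\trianglelefteq\mathsf I$. Every attractive stochastic kernel satisfies $\mathsf U\trianglelefteq K$. The following random permutations are attractive, and their kernels are monotone under $\trianglelefteq$ as stated.

1. The identity with probability $p$, and a uniform permutation otherwise. The kernel increases with $p$.
2. The Ewens permutation, whose probability is proportional to $\alpha^{\#\text{cycles}}$, for $\alpha\ge1$. The kernel increases with $\alpha$.
3. The walk started at the identity in which each transposition is applied at rate 1, observed at time $t$. The kernel decreases with $t$.

*Proof.* The first assertion is immediate. Suppose that two stochastic kernels depend only on $(r,d)$, and that for each $r$ the difference $\kappa'-\kappa$ is first non-negative and then non-positive as $d$ grows. The two kernels have the same total mass, so all partial sums of the difference are non-negative and $K\trianglelefteq K'$. This proves the second assertion and item 1.

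For item 2, write $\alpha^{(k)}=\alpha(\alpha+1)\cdots(\alpha+k-1)$. Let $|S|=|T|=r$, $|S\setminus T|=d$ and $PS=T$. Delete from the cycles of $P$ all points outside the symmetric difference of $S$ and $T$. What remains is a permutation that exchanges $S\setminus T$ and $T\setminus S$. These permutations have total weight $d!\,\alpha^{(d)}$.

Reinsert the points of $S\cap T$ one at a time. Each either forms a new cycle or follows a point of $S$ already present. This multiplies the total weight by $\alpha^{(r)}/\alpha^{(d)}$. The points outside $S\cup T$ similarly contribute $\alpha^{(M-r)}/\alpha^{(d)}$. Hence

$$\kappa(r,d)=\frac{\alpha^{(r)}\alpha^{(M-r)}}{\alpha^{(M)}}\cdot\frac{d!}{\alpha^{(d)}},\qquad \frac{\kappa(r,d+1)}{\kappa(r,d)}=\frac{d+1}{\alpha+d}.$$

The last ratio is at most 1 and decreases with $\alpha$. This gives attractiveness and the required sign pattern.

For item 3, the law is invariant under conjugation, so the kernel depends only on $(r,d)$. The process $d_t=|S\setminus P_tS|$ is a birth-and-death chain with upward rate $(r-d)(M-r-d)$ and downward rate $d^2$. It is reversible for the weights $\binom rd\binom{M-r}d$, which count the sets $T$ with $|S\setminus T|=d$. Therefore

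$$\kappa_t(r,d)=\Pr(d_t=0\mid d_0=d).$$

Two copies of the chain, run independently until they meet and together afterwards, never cross. So this probability is non-increasing in $d$. The same coupling shows that, starting from 0, $d_{s+t}$ stochastically dominates $d_t$. ∎

### F. Monotonicity of the expected permanent

Fix $R$ and colors $a\ne b$. Put two colorings of $\Omega(R)$ in the same *class* if they coincide on all other colors. Since the set sizes are fixed, the members of a class have the same active ports and differ only in the shades. A switch of $a$ and $b$ preserves the class.

**Lemma 10.** Let $G$ be a set of cells with attractive kernels. For each class there are numbers $c_F\ge0$, indexed by $F\subseteq G$, such that every $\omega$ in the class satisfies

$$\prod_{g\in G}K_g(S_g,T_g)=\sum_{F\subseteq G}c_F\,1[\omega\text{ agrees on }F].$$

*Proof.* Suppose that at most one port of $g$ is active. Changing its shade is the same as applying the transposition $(a\,b)$ to both $S_g$ and $T_g$. So $K_g$ is constant on the class.

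Suppose that both ports are active. Then $|S_g\setminus T_g|$ takes some value $d$ when the shades agree, and the value $d+1$ otherwise. On the class,

$$K_g=\kappa_g(r_g,d+1)+\big(\kappa_g(r_g,d)-\kappa_g(r_g,d+1)\big)\,1[\omega\text{ agrees on }\{g\}].$$

Both coefficients are non-negative. Multiply over $g\in G$ and expand. ∎

**Lemma 11.** Fix an exponent matrix $R$.

(a) Suppose that all kernels outside a cell $e$ are attractive. Let $W(S,T)$ be the sum of $\prod_{g\ne e}K_g$ over the colorings in $\Omega(R)$ with $(S_e,T_e)=(S,T)$. Then $W(S,T)=w_{|S\setminus T|}$, where $w_0\ge w_1\ge\dots\ge0$.

(b) Suppose that all kernels outside row $i$ are attractive. For sets $T_j$ of sizes $r_{ij}$, let $V(T_1,\dots,T_m)$ be the sum of the product of those kernels over the colorings in $\Omega(R)$ with $T_{ij}=T_j$ for all $j$. Then $V$ takes a single value $V^*$ on partitions of $[M]$, and $V\le V^*$ everywhere.

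*Proof.* (a) Relabeling the colors shows that $W$ depends only on $|S\setminus T|$. Take $a\in S\setminus T$ and $b\in T\setminus S$, and let $T'$ be $T$ with $b$ replaced by $a$. It suffices to prove $W(S,T)\le W(S,T')$.

Split both sums into classes and apply Lemma 10. For each class and each $F$, by $(*)$, the switch maps the colorings that agree on $F$ and have $(S_e,T_e)=(S,T)$ one-to-one into those that agree on $F$ and have $(S_e,T_e)=(S,T')$. Multiply by $c_F$ and sum.

(b) Relabeling shows that $V$ is constant on partitions. The sizes of the $T_j$ add up to $M$. If they do not form a partition, some color $b$ lies in two of them and some color $a$ lies in none. Choose $j$ with $b\in T_j$.

Apply Lemma 10 to the cells outside row $i$, and switch at the column port of $(i,j)$. No column port of a cell in row $i$ has shade $a$, so by Lemma 5 none of the others changes. As in (a), replacing $b$ by $a$ in $T_j$ does not decrease $V$. This replacement enlarges $\bigcup_jT_j$, so repeating it leads to a partition. ∎

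**Remark 12.** Attractiveness is exactly the hypothesis needed in (a). For $m=2$, $e=(1,1)$ and $K_{12}=K_{21}=\mathsf I$, we have $W(S,T)=K_{22}(T,S)$. So the conclusion of (a), for all $R$, forces $K_{22}$ to be attractive. □

We can now prove the main theorem.

**Theorem 13.** Let $m,M\ge1$.

(a) If all $K_e$ and $K'_e$ are attractive and $K_e\trianglelefteq K'_e$ for every cell, then $Z(\mathbf K)\preceq Z(\mathbf K')$.

(b) If all $K_e$ are substochastic, and those outside one row are attractive, then $Z(\mathbf K)\preceq\operatorname{perm}(\theta)^M$.

*Proof.* (a) By changing one cell at a time, we may assume that the two families differ only at $e$. Fix $R$. Use Lemma 11(a), and put $w_j=0$ for $j>\min(r_e,M-r_e)$. The coefficient of $\theta^R$ in $Z(\mathbf K)$ is

$$\sum_{S,T}K_e(S,T)\,w_{|S\setminus T|}=\sum_{j\ge0}(w_j-w_{j+1})\sum_{|S\setminus T|\le j}K_e(S,T),$$

where $S$ and $T$ range over $r_e$-sets. Each difference $w_j-w_{j+1}$ is non-negative, and no inner sum decreases when $K_e$ is replaced by $K'_e$.

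(b) Let $i$ be the exceptional row, and fix $R$. The row ports of row $i$ can be colored in $n=M!/\prod_jr_{ij}!$ ways, independently of all other ports. So the coefficient of $\theta^R$ is

$$\frac1n\sum_{(S_j)}\sum_{(T_j)}V(T_1,\dots,T_m)\prod_jK_{ij}(S_j,T_j),$$

where $(S_j)$ ranges over these $n$ partitions. By Lemma 11(b) and substochasticity, this is at most $V^*$. It equals $V^*$ when all kernels in row $i$ are $\mathsf I$. After that replacement every kernel is attractive, and (a) applies with $K'_e=\mathsf I$. ∎

### G. Bounding the degree-$M$ Bethe and Bethe permanents

**Corollary 14.** If the blocks $P_e$ are independent and attractive, then

$$\operatorname{perm}_{\mathrm B,M}(\theta)^M\ \preceq\ \mathbb E\operatorname{perm}(\theta^{\uparrow\mathbf P})\ \preceq\ \operatorname{perm}(\theta)^M.$$

If each block is drawn from one of the families in Lemma 9, with its own parameter, then every coefficient of the middle term is non-decreasing in each $p_e$ and $\alpha_e$, and non-increasing in each $t_e$.

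*Proof.* Combine Lemma 4, Lemma 9, Theorem 13(a) and (3). ∎

Both bounds are attained, by the uniform lift and the trivial lift respectively. The theorem also applies to deterministic blocks. Let $J_M$ be the all-one matrix.

**Corollary 15.** For non-negative $m\times m$ matrices $A$ and $C$,

$$\operatorname{perm}\big(A\otimes I_M+C\otimes \tfrac1MJ_M\big)\le\operatorname{perm}(A+C)^M.$$

*Proof.* Put $\theta=A+C$. Each block has the form $\theta_eB$ with $B=sI_M+(1-s)J_M/M$ for some $s\in[0,1]$. The submatrix $B[S,T]$ is constant, except that $|S\cap T|$ entries in distinct rows and columns are larger by $s$. So the kernel $\operatorname{perm}(B[S,T])$ is attractive. Its sum over $T$ is at most the product of the row sums of $B$ indexed by $S$, which is 1. Apply Lemma 4 and Theorem 13(b). ∎

Several known bounds now have short proofs. By (2), (3) and Theorem 6, the coefficient of $\theta^R$ in $\operatorname{perm}(\theta)^M$ is at least

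$$(M!)^{2m-m^2}\prod_e\frac{(M-r_e)!}{r_e!}.$$

For a $0$-$1$ matrix $R$, this is Schrijver's bound $\big((M!)^2/M^M\big)^m$ on the number of $M$-edge-colorings of an $M$-regular bipartite graph [4]. For a rational doubly stochastic matrix $\gamma$, take $R=M\gamma$ and let $M\to\infty$. Stirling's formula gives Gurvits's inequality [5]:

$$\operatorname{perm}(\theta)\ge\prod_e(\theta_e/\gamma_e)^{\gamma_e}(1-\gamma_e)^{1-\gamma_e}.$$

## III. Other Graphical Models

### A. Two copies control all degrees

**Definition 16.** A *binary model* has finitely many nodes $v$, each with its own finite set of ports $\partial v$ and a function $f_v:\{0,1\}^{\partial v}\to\mathbb R_{\ge0}$. It also has a set $E$ of *edges*, which are disjoint pairs of ports. For a $0$-$1$ assignment $x$ to all ports, put

$$u(x)=\prod_vf_v(x_{\partial v})\prod_hz_h^{x_h},$$

with one indeterminate $z_h$ for each port.

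The *submodel* $F\subseteq E$ has partition function $Z_F=\sum u(x)$, summed over the $x$ that are constant on each edge of $F$. For $e=\{h,h'\}\in E\setminus F$, let $Z_F^{st}$ be the part of this sum with $(x_h,x_{h'})=(s,t)$. The model is *unfrustrated* if, for all such $F$ and $e$,

$$Z_F^{10}Z_F^{01}\preceq Z_F^{11}Z_F^{00}.$$

For attractive kernels on the edges of $F$, put

$$Z_F(\mathbf K)=\sum_{x^1,\dots,x^M}\ \prod_{a=1}^Mu(x^a)\prod_{g=\{k,k'\}\in F}K_g(S_k,S_{k'}),\qquad S_k=\{a:x^a_k=1\}.$$

If the kernels come from independent random permutations, this is the expected partition function of the corresponding $M$-cover. In particular, $Z_F(\mathsf I)=Z_F^M$, and $Z_F(\mathsf U)$ is the $M$th power of the degree-$M$ Bethe partition function.

**Theorem 17.** For a binary model, the following are equivalent.

(i) The model is unfrustrated.

(ii) For every $M$, every $F\subseteq E$, and all attractive kernels with $K_g\trianglelefteq K'_g$, we have $Z_F(\mathbf K)\preceq Z_F(\mathbf K')$.

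(iii) Statement (ii) holds for $M=2$.

*Proof.* Clearly (ii) implies (iii).

Assume (iii). In the submodel $F\cup\{e\}$, use $\mathsf I$ on $F$. Changing the kernel on $e$ from $\mathsf U$ to $\mathsf I$ adds exactly $Z_F^{11}Z_F^{00}-Z_F^{10}Z_F^{01}$. This proves (i).

Assume (i). Submodels are again unfrustrated, so it suffices to prove (ii) for $E$, changing the kernel on one edge $e=\{h,h'\}$. Fix a monomial, that is, the sizes of all sets $S_k$. We may assume that the two sizes on each edge are equal, since otherwise both coefficients vanish. Define $W(S,T)$ as in Lemma 11(a), now including the weights $f_v$. It depends only on $|S\setminus T|$. Take $a$, $b$ and $T'$ as in that proof.

Fix $x^c$ for all $c\notin\{a,b\}$, consistently with $S$ and $T$. This fixes $y=x^a+x^b$. The proof of Lemma 10 uses only the kernels, so it applies here and expands their product over subsets $F\subseteq E\setminus\{e\}$. Agreement on $F$ means that both $x^a$ and $x^b$ are constant on each edge of $F$.

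Up to a common non-negative factor, the term $F$ contributes the coefficient of $z^y$ in $Z_F^{10}Z_F^{01}$ to $W(S,T)$. It contributes the coefficient of $z^y$ in $Z_F^{11}Z_F^{00}$ to $W(S,T')$. Hence $W(S,T)\le W(S,T')$. The summation by parts in Theorem 13(a) completes the proof. ∎

**Corollary 18.** If every $f_v$ is log-supermodular, meaning $f_v(x\wedge x')f_v(x\vee x')\ge f_v(x)f_v(x')$, then (ii) holds.

*Proof.* Fix $F$, $e=\{h,h'\}$, and an exponent vector $y$ with $y_h=y_{h'}=1$. Other exponent vectors do not occur in the two products. Let $f$ be the product of the $f_v$ and the indicators of equality on the edges of $F$. Then $f$ is log-supermodular.

The measure $\mu(x)=f(x)f(y-x)$ lives on the cube of coordinates where $y=1$. It is log-supermodular and invariant under complementation. If it is not zero, normalize it. Each coordinate then has mean $1/2$, and by the FKG inequality [17] any two coordinates are non-negatively correlated. Thus

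$$\mu(x_h=1,\,x_{h'}=0)\le\tfrac14\le\mu(x_h=x_{h'}=1).$$

This is the required comparison of the coefficients of $z^y$. ∎

For independent sets in a bipartite graph, record occupation on one side and vacancy on the other. Each edge then imposes a constraint $x_v\le x_w$, whose indicator is log-supermodular. So Watanabe's coefficientwise inequality [12] holds in expectation whenever the edge permutations are independent and attractive.

### B. Balanced packing constraints

For a $0$-$1$ matrix $A$, let $Z_A=\sum z^x$, summed over the $0$-$1$ vectors $x$ with $Ax\le\mathbf 1$. A lift of $A$ replaces each 1 by an $M\times M$ permutation matrix, and all copies of column $v$ share the variable $z_v$. The matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column [18]. Matchings and independent sets in bipartite graphs are both described by balanced matrices.

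**Theorem 19.** A $0$-$1$ matrix is balanced if and only if each of its submatrices $A$ satisfies $\mathbb E\,Z_{A^{\uparrow\mathbf P}}\preceq Z_A^M$ for every $M$, where the lift is uniformly random.

*Proof.* View each row $c$ as a set of columns. Fix a monomial $z^r$ with $0\le r_v\le M$, and choose independent uniform $r_v$-subsets $S_v\subseteq[M]$. Let $E_c$ be the event that the sets $S_v$, $v\in c$, are pairwise disjoint. After division by $\prod_v\binom M{r_v}$, the comparison of coefficients reads

$$\prod_c\Pr(E_c)\le\Pr\Big(\bigcap_cE_c\Big). \tag{4}$$

For a forbidden submatrix, take $M=2$ and all $r_v=1$. The left side is positive. The right side is zero, because an odd cycle has no proper 2-coloring.

Now let $A$ be balanced, and assume that every $\Pr(E_c)$ is positive. By induction, it suffices to prove $\Pr(E_c\cap D)\ge\Pr(E_c)\Pr(D)$, where $D$ is the intersection of the events of any set $C$ of other rows. For $s=(S_v)_{v\in c}$, let $W(s)$ count the extensions of $s$ that lie in $D$. By symmetry, $W$ is constant on disjoint families. It is enough to show that this constant is its maximum.

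If $s$ is not disjoint, some color $b$ occurs twice in it. Since $\sum_{v\in c}r_v\le M$, some color $a$ does not occur. Choose $w\in c$ with $b\in S_w$. In an extension of $s$, call a column active if its set contains exactly one of $a,b$. Join two active columns if they share a row of $C$. Each such row has at most two active columns, and if it has two, their shades differ. Exchanging $a$ and $b$ on the component of $w$ therefore preserves $D$ and is an involution.

This component contains no other column of $c$. Otherwise, take a shortest path $v_0,\dots,v_k$ in it between distinct columns of $c$. Both ends have shade $b$, so $k$ is even. No interior column lies in $c$. The $k$ rows defining the path, together with $c$, then form a forbidden submatrix of order $k+1$.

Hence replacing $b$ by $a$ in $S_w$ does not decrease $W$. Repeating this leads to a disjoint family, which proves (4). ∎

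Taking all $r_v=1$ gives a counting form of Berge's coloring theorem [18]. If $A$ is balanced, a uniformly random $M$-coloring of its columns has no repeated color in any row with probability at least

$$\prod_c\frac{M(M-1)\cdots(M-|c|+1)}{M^{|c|}}.$$

### C. Real stability is not enough

A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. For a bipartite binary model whose local functions have real stable generating polynomials, the limiting Bethe partition function is at most the true one [9], [10]. The degree-2 Bethe partition function need not be.

**Example 20.** Consider

$$q=(x_1+x_2)(x_3+x_4)+2x_1x_2+2x_3x_4=\tfrac12\det\begin{bmatrix}2x_1+x_3+x_4&x_3-x_4\\x_3-x_4&2x_2+x_3+x_4\end{bmatrix}.$$

The matrix has positive definite imaginary part when all variables lie in the upper half-plane. So $q$ is real stable.

Arrange $\ell$ nodes with generating polynomial $q$ in a ring. A *connector* is a node with the real stable polynomial $x+y$. Join ports 3 and 4 of each $q$-node through a connector, forming a loop. Join port 2 of each $q$-node to port 1 of the next through another connector. The model is bipartite. Set all $z_h=1$.

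Each loop forces $x_3+x_4=1$, and hence $x_1+x_2=1$, and contributes a factor 2. The value of $x_1$ is constant around the ring. So $Z=2^{\ell+1}$.

In a 2-cover, the number $t$ of sheets with $x_1=1$ is constant around the ring. Consider the transfer matrix of one $q$-node, from the values of $x_1$ in the two sheets to the values of $1-x_2$. If its loop stays in each sheet, this matrix is $4I$. If its loop crosses the sheets, it is $2$ for $t\in\{0,2\}$ and $\left[\begin{smallmatrix}2&4\\4&2\end{smallmatrix}\right]$ for $t=1$. The entries 4 come from using $2x_1x_2$ in one sheet and $2x_3x_4$ in the other.

The averaged matrices are $3$, $3$ and $\left[\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right]$. For $t=1$, each averaged ring connector acts as $J_2/2$. The average partition function of a 2-cover is therefore

$$5^\ell+2\cdot3^\ell .$$

For $\ell=6$ this is $17083$, whereas $Z^2=16384$. The ratio grows exponentially with $\ell$. □

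## IV. Conclusions

For independent attractive blocks, the expected permanent of a lift is coefficientwise monotone in the law of each block. The uniform lift minimizes it and the trivial lift maximizes it. The proof needs only the parity of an alternating path. The same switch produces a one-to-one map of the kind envisaged in [2], once the lift is allowed to change, and an exact formula for the error of the degree-$M$ Bethe permanent.

For general binary models and their submodels, this monotonicity is decided by two copies. The coefficientwise degree-$M$ Bethe bound holds for log-supermodular models and for balanced packing constraints, while the bound can fail for real stable models.

Inequality (1) for every individual lift remains unproved. Example 20 shows that a proof would have to use more than the real stability of the row and column polynomials.
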